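\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\key}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\Oh}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Efficient generalization bounds for deterministic deep networks\\ must be exponential in depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

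\begin{document}
\maketitle

\begin{abstract}
Noise-resilience on training data gives generalization bounds that avoid the product of spectral norms, but for a \emph{stochastic} or \emph{compressed} version of a deep ReLU network. Extending them to the original network has required either a dependence on the smallest pre-activation or a worst case over perturbations that is not known to be efficiently computable. We show that this difficulty is inherent. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, \emph{every} valid bound that is computable in polynomial time from the weights and $m$ training examples is at least $0.99$ on some networks of depth $\Oh(\log m)$ and width $m^{1/2+\epsilon}$ whose weight norms and interlayer Lipschitz constants are at most $m^{\epsilon}$. A simple but inefficient bound certifies error $m^{-1/2+\Oh(\epsilon)}$ for the same networks. Both the depth and the width are essentially the smallest possible. Under the randomized exponential time hypothesis, the gap is between $\poly(D)$ and $2^{\Omega(D)}$ examples at depth $D$. At polynomial width, it persists for bounds tailored to gradient descent from a given initialization. We also prove, with no complexity assumption, that noise-resilience does not generalize. Every network with a large enough product of spectral norms can be padded and changed in one weight per layer so that it predicts a single class on almost all test data, while the change is invisible to Gaussian perturbations on the training data. The same construction shows that the pre-activation term in the bound of Nagarajan and Kolter is necessary.
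\end{abstract}

\section{Introduction}

Deep networks generalize from far fewer examples than they have parameters, and neither of the two classical kinds of guarantee accounts for this. Parameter counting \citep{bhlm19} is vacuous as soon as the network is overparameterized. Norm-based bounds \citep{bft17,nbs18,grs18} tolerate overparameterization, but they contain the product of the spectral norms of the weight matrices, which grows exponentially with depth.

Much work has tried to replace this product by a measurement of how the trained network actually reacts to noise on the training data \citep{dr17,nbms17,agnz18}. The resulting guarantees concern a modified network, whose weights have been randomized or compressed. \citet{nk19a} reached the original network by showing that certain conditions for noise-resilience carry over from training data to test data. Their bound is polynomial in the depth and in quantities that can be read off the training set. One of these is the reciprocal of the smallest pre-activation, which is very large in practice. They identify its removal as the main open problem, and suggest that better conditions, such as those of \citet{nbms17} and \citet{agnz18}, might achieve it.

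In this paper, we show that no efficiently checkable conditions can do so in general. We consider networks with small weight norms in which every block of consecutive layers has a small Lipschitz constant. These networks resist all small perturbations on all inputs, and they provably generalize from a number of examples that is polynomial in the depth. Yet, under standard complexity assumptions, any polynomial-time bound is vacuous on some of them even with exponentially many examples. We assume nothing about the form of the bound or the way it is proved. It may be PAC-Bayesian, may retrain the network, and may be designed for gradient descent.

We then turn to Gaussian noise-resilience itself, where we need no complexity assumption. We construct pairs of networks whose activations on the training data are \emph{identical}, with or without noise, although one generalizes and the other predicts at chance level. This settles the question of \citet{nk19a}: their pre-activation term cannot be removed, reduced to a smaller power, or replaced by a median.

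Our networks are constructed for the purpose, and so is the initialization in our result on gradient descent. The theorems limit what a distribution-free bound can guarantee. They do not say that networks trained from a standard random initialization behave in this way.

\section{Background and related work}

The link between flat minima and generalization goes back at least to \citet{hs97}. \citet{dr17} and \citet{nbms17} made it quantitative for stochastic networks. \citet{agnz18} did so for compressed networks, and also left the extension to the original network open. For \emph{smooth} activations, \citet{wm19} proved an efficiently computable bound that is polynomial in the depth, the weight norms, and the hidden-layer and Jacobian norms on the training data. For ReLU activations their method again needs the inverse pre-activations. The all-layer margin of \citet{wm20} avoids them, but it is defined through a worst case over perturbations. Other ways to derandomize PAC-Bayesian bounds rely on margins \citep{bg22} or smoothness \citep{lcg26}. One can also compare the network with a surrogate on inputs outside the training set \citep{hjtw21,bzg26}.

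The closest negative results are statistical. The lower bounds of \citet{bft17} and \citet{grs18} apply when only the norms of the weights are known. \citet{nk19b} give examples where two-sided uniform convergence fails. \citet{gnsw24a,gnsw24b} exhibit settings in which no bound is tight, however much computation it uses. In our setting uniform convergence holds and a nearly tight bound exists, and the obstacle is computational. On flatness, \citet{dpbb17} show that sharp minima can generalize, and \citet{wlm23} show that minimizers of the Hessian trace can fail to. Our examples also have small norm and resist noise of finite size, so the PAC-Bayesian bound on their stochastic version tends to zero.

It is known to be NP-hard to verify a ReLU network \citep{katz17} or to compute its Lipschitz constant \citep{vs18}. This shows that one particular bound is hard to evaluate, but leaves open that a different, efficient bound is just as good. To exclude that, we hide a satisfying assignment in the data distribution using the secret sharing scheme of \citet{shamir79}. Spreading a secret over examples was used by \citet{dgr99} and \citet{servedio00} to separate the sample complexities of efficient and inefficient \emph{learning}. We also borrow the idea that a gradient step can write to a memory from \citet{as20}. Our networks resemble the backdoored models of \citet{gkvz22}, except that the trigger is an ordinary draw from the training distribution.

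\subparagraph{Our contributions.}
We first give a general framework that turns an efficient, non-vacuous generalization bound into an algorithm for satisfiability (Theorem~\ref{thm:framework}). Applying it to ReLU networks gives our main result: a slight overparameterization already forces efficient bounds to depend exponentially on depth (Theorem~\ref{thm:main}). We extend this to bounds for gradient descent (Theorem~\ref{thm:gd}). Finally, we prove unconditional limits on noise-resilience, both for an arbitrary given network (Theorem~\ref{thm:twin}) and with sharp rates (Theorem~\ref{thm:sharp}).

\section{A general framework for ruling out generalization bounds}
\label{sec:framework}

In this section we describe a reduction from satisfiability that does not depend on the type of classifier.

\subparagraph{Notation.}
Examples $(\x,y)$ are drawn from a distribution $\D$, with $\|\x\|\le2$ and $y\in\{\pm1\}$. The training set $S$ consists of $m$ independent examples. The test error of a real-valued classifier $f$ is $\err_\D(f)=\Pr_\D[yf(\x)\le0]$. A \emph{formula of size $n$} is a 3-CNF formula with $n$ variables and at most $n$ clauses; any 3-CNF formula can be padded to this form. We write $\Lambda$ for its set of $2n$ literals, and identify an assignment with the indicator vector $\key\in\{0,1\}^\Lambda$ of its true literals.

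\subparagraph{Generalization bounds.}
A \emph{bound} for a learner $A$ is a possibly randomized procedure $B$ that reads $S$ and outputs a number. It is \emph{valid} if, for every $\D$,
\begin{equation}
\Pr\big[\err_\D(A(S))\le B\big]\ge0.95,
\label{eq:valid}
\end{equation}
where the probability is over $S$ and the randomness of $B$. It is \emph{efficient} if it runs in time polynomial in the length of its input. The input may include the classifier and a description of the learner, but no data beyond $S$. Most bounds for deep networks hold for all weights simultaneously, and are therefore valid for every learner.

\subsection{Our framework}

A valid bound must be large whenever it cannot exclude that the classifier fails on test data. We arrange for that failure to occur exactly when a formula is satisfiable. The difficulty is that test inputs must then supply a satisfying assignment, while the training inputs, which have the same distribution, must not reveal one.

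\subparagraph{Hiding an assignment in the distribution.}
Let $m\ge n$ and let $q$ be the smallest prime above $m^3$, so that $q\le2m^3$. Let $p=(p_\ell)_{\ell\in\Lambda}$ be a tuple of polynomials of degree at most $m$ over $\F_q$. The distribution $\D_p$ draws a uniform label $y$ and an independent uniform \emph{identifier} $t\in\F_q\setminus\{0\}$. The input $\x$ is an encoding of $(y,t,p(t))$, computable in time $\poly(m)$. Since the input contains the label, the learning problem itself is trivial.

The values of $p$ at $m$ nonzero points say nothing about $p(0)$, and its values at $m+1$ points determine $p(0)$. A bound sees only $m$ examples. A classifier that has stored the training set and is given a test input sees $m+1$.

\subparagraph{Learners that fail on a satisfying assignment.}
The framework asks for a learner $A_\Phi$ for each sufficiently large formula $\Phi$, with the following property:
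\begin{equation}
\text{if $p(0)$ is an assignment satisfying $\Phi$, then }\Pr_{S\sim\D_p^m}\big[\err_{\D_p}(A_\Phi(S))\ge0.99\big]\ge0.99.
\label{eq:fail}
\end{equation}
Nothing is required when $\Phi$ is unsatisfiable. In our applications, $A_\Phi$ then returns a very well-behaved classifier.

\subparagraph{Theorem statement.}
An efficient bound cannot take advantage of that good behavior.

\begin{theorem}
\label{thm:framework}
Let $m=m(n)\ge n$ be computable in time $\poly(m)$, and let the learners $A_\Phi$ satisfy Equation~\ref{eq:fail}. Suppose that $B(\Phi,S)$ is computable in randomized time $\poly(m)$ and is valid for $A_\Phi$, for every $\Phi$. Then at least one of the following holds.
\begin{enumerate}
\item Satisfiability of formulas of size $n$ can be decided with bounded error in time $\poly(m(n))$.
\item For infinitely many $n$, there are an unsatisfiable $\Phi$ of size $n$ and a tuple $p$ such that $\Pr_{S\sim\D_p^m}[B(\Phi,S)\ge0.99]\ge0.92$.
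\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:framework}) observes that the training set can be simulated without knowing an assignment. With $m=\poly(n)$, the first alternative means $\mathsf{NP}\subseteq\mathsf{BPP}$. With $m=2^{\lceil\sqrt n\rceil}$, it contradicts the \emph{randomized exponential time hypothesis} (rETH). This hypothesis rules out bounded-error algorithms for 3-SAT that run in time $2^{o(n)}$, and by the sparsification lemma \citep{ipz01} it does so even for formulas of size $n$ in our sense.

\section{Application of the framework to ReLU networks}
\label{sec:relu}

\subparagraph{Notation.}
Let $\phi$ be the ReLU. A network $\W=(W_1,\dots,W_D)$ has layer maps $T_d(\h)=\phi(W_d\h)$ for $d<D$ and $T_D(\h)=W_D\h$. Its activations are $\h^0=\x$ and $\h^d=T_d(\h^{d-1})$, and its output is the scalar $f(\x;\W)=\h^D$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{1,1}$ for the spectral norm, the Frobenius norm and the sum of absolute entries. Define
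\[
\kappa(\W)=\max\Big\{1,\ \max_d\|W_d\|_{1,1},\ \max_{d'\le d}\mathrm{Lip}(T_d\circ\dots\circ T_{d'})\Big\},
\]
where the Lipschitz constants are Euclidean and global. A small $\kappa$ is a very strong form of noise-resilience. It controls the hidden-layer norms, the interlayer Jacobians and the effect of adversarial perturbations on all inputs, however many units flip. It also implies generalization by a standard argument (Appendix~\ref{app:upper}); see \citet{wm20} for sharper results of this kind.

\begin{proposition}
\label{prop:upper}
Fix an architecture with depth $D$ and $P$ weights. With probability $1-\delta$ over $S$, every $\W$ satisfies, with $K=\lceil\kappa(\W)\rceil$,
\[
\err_\D(\W)\le\Pr_{(\x,y)\sim S}[yf(\x;\W)<1]+\sqrt{\frac{64D^3K^6\ln(2P+1)+\ln(2K^2/\delta)}{2m}}.
\]
\end{proposition}

This bound applies to the original network, and involves neither pre-activations nor a product of spectral norms. Our main result is that no efficient bound comes close to it.

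\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following holds if $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Let $B(\W,S)$ be an efficient bound that is valid for every polynomial-time learner of ReLU networks, and let $\epsilon>0$. Then for infinitely many $m$ there are a distribution, a learner, and an architecture of depth $D\le C\log m$ and width at most $m^{1/2+\epsilon}$, such that with probability at least $0.9$ the learned network $\W$ satisfies:
\begin{enumerate}
\item $yf(\x;\W)\ge1$ on the whole support of the distribution;
\item $\|W_d\|_2\le4$ for all $d$, and $\kappa(\W)\le m^\epsilon$;
\item $B(\W,S)\ge0.99$.
\end{enumerate}
Under rETH, the same holds with $\kappa(\W)\le CD^{24}$ and width at most $C\sqrt m\log^3m$.
\end{theorem}

On these networks Proposition~\ref{prop:upper} gives $\tilde\Oh(m^{-1/2+3\epsilon})$, where $\tilde\Oh$ hides logarithmic factors. Under rETH it gives $\poly(D)/\sqrt m$. So $\poly(D)$ examples are enough for a non-vacuous bound, while $2^{D/C}$ are not enough for an efficient one.

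The two classical guarantees show that the theorem is tight. Replacing the Lipschitz constants in $\kappa$ by products of spectral norms makes Proposition~\ref{prop:upper} efficient, and it is then non-vacuous for depth below a small multiple of $\log m$. The VC bound $\Oh(PD\log P)$ of \citet{bhlm19} is efficient too, and is non-vacuous when the width and input dimension are below $\sqrt m/\polylog(m)$. Just beyond these two ranges, no efficient bound is non-vacuous on all networks with small $\kappa$.

The theorem also explains why stochastic and compressed networks are easier to handle. The proof of Proposition~\ref{prop:upper} rounds the weights, and the \emph{rounded} network can be certified efficiently. What is hard is to certify that rounding leaves the test predictions unchanged. A few fresh unlabeled inputs would settle this, so the additional inputs used by \citet{hjtw21} and \citet{bzg26} can give an exponential advantage.

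One might hope to escape by using the fact that the network was trained by gradient descent. Consider full-batch gradient descent on all weights, applied to the hinge loss $\frac1m\sum_i\phi(1-y_if(\x_i;\W))$ with step size $4$, for any fixed positive number of steps from an initialization $\Z$. A \emph{bound for gradient descent} is a procedure $B(\Z,S)$ that is valid for this learner for every $\Z$ fixed before the data is drawn. It may inspect the trajectory, measure stability, or cross-validate.

\begin{theorem}
\label{thm:gd}
There is an absolute constant $C$ such that the following holds if $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Let $B(\Z,S)$ be an efficient bound for gradient descent, and let $\epsilon>0$. Then for infinitely many $m$ there are a distribution and an initialization $\Z$, of depth $D\le C\log m$ and with at most $m^C$ weights, such that with probability at least $0.9$:
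\begin{enumerate}
\item gradient descent stops after one step at a network $\W$ with zero loss and $\|\W-\Z\|_F\le3$;
\item $\W$ satisfies items 1 and 2 of Theorem~\ref{thm:main};
\item $B(\Z,S)\ge0.99$.
\end{enumerate}
Under rETH, the same holds with $\kappa(\W)\le CD^{24}$.
\end{theorem}

Both proofs (Appendices~\ref{app:lock}--\ref{app:gd}) use two components. A \emph{decoder} of constant depth combines the stored training set with the current input to recover $p(0)$. The decoder is large, so we scale it down until its norm is negligible, which leaves it with a polynomially small output. A \emph{lock} then amplifies this output over $\Oh(\log m)$ layers. An ordinary amplifier would have a large Lipschitz constant. The lock instead checks, every $\Oh(\log n)$ layers, that its signal is a multiple of a satisfying assignment. If $\Phi$ is unsatisfiable, each check is the zero map, and so no block of layers amplifies by more than $\poly(n)$.

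\section{Noise-resilience does not generalize}
\label{sec:noise}

For bounds built on Gaussian noise-resilience, we can drop the complexity assumption. The next definition says that measurements of this kind cannot tell two networks apart.

\begin{definition}
\label{def:indist}
Networks $\W^0,\W^1$ with the same architecture are \emph{$(\bar\sigma,\delta)$-indistinguishable on $S$} if both of the following hold.
\begin{enumerate}
\item On every training input they have the same pre-activations and interlayer Jacobians.\footnote{Under any fixed convention for $\phi'(0)$.} Moreover, $\W^0+\U$ and $\W^1+\U$ have the same activations there for all sufficiently small $\U$.
\item Fix any $\sigma\le\bar\sigma$ and any set of layers. Let $\U$ have independent $\N(0,\sigma^2)$ entries in those layers and zeros elsewhere. With probability at least $1-\delta$, $\W^0+\U$ and $\W^1+\U$ have the same activations $\h^1,\dots,\h^D$ on all training inputs.
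\end{enumerate}
\end{definition}

In particular, the training loss has the same local shape around both networks. Our first result starts from an arbitrary network, such as one found by SGD, and an almost arbitrary distribution.

\begin{theorem}
\label{thm:twin}
Suppose that the first input coordinate equals $1$. Suppose also that, for some unit vector $\mathbf e$ and some $r\in(0,1]$, the projection $\langle\mathbf e,\x\rangle$ falls in any closed interval of length $2r$ with probability at most $\delta/m^2$. Then with probability $1-\delta$ over $S$, the following holds for every $\epsilon\in(0,1]$ and every network $\W$ of depth $D\ge5$ and width $H$ with $1\le\|W_d\|_2\le s$ for all $d$.

There is a width $H'=H+\Oh(\sqrt m+s^2\epsilon^{-2}\log(mD/\delta))$ such that, if $Y>0$ satisfies $\Pr_\D[|f(\x;\W)|\ge Y]\le\delta$ and
\begin{equation}
\prod_{d=4}^{D-1}\|W_d\|_2\ \ge\ \frac{CsYm\sqrt{H'}}{\epsilon^4r^2}
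\label{eq:gain}
\end{equation}
for an absolute constant $C$, then there are networks $\W^0,\W^1$ of width $H'$ with these properties.
\begin{enumerate}
\item $\W^0$ computes the same function as $\W$. It is obtained by adding units whose weights have Frobenius norm at most $2\epsilon$ in each layer.
\item $\W^1$ differs from $\W^0$ in at most one weight per layer, by at most $s$, and $\|W^1_d\|_2\le\|W_d\|_2+2\epsilon$.
\item $\W^0$ and $\W^1$ are $(s/\sqrt{H'},\delta)$-indistinguishable on $S$.
\item $f(\x;\W^1)>0$ with probability at least $1-2\delta$ over $\D$.
\end{enumerate}
\end{theorem}

At $\sigma=s/\sqrt{H'}$ the noise matrices are comparable to the weights in spectral norm. If the network is overparameterized, with $H^2\gg m$, the added width is a vanishing fraction of $H$ for fixed $s$ and $\epsilon$. If the spectral norms are at least $2$, Equation~\ref{eq:gain} holds at logarithmic depth. With balanced labels, a bound that holds for all weights must be about $1/2$ or more on $\W^1$. To be small on $\W^0$, it must therefore depend strongly on something that separates the two networks. Their noise-resilience is the same, their spectral norms nearly so, and their Frobenius distance is at most $s\sqrt D$.

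Choosing the network and the distribution ourselves gives sharp rates.

\begin{theorem}
\label{thm:sharp}
For every large $m$ there are a distribution, a depth $D=\Oh(\log m)$, a width $H=\Oh(\log^4m)$ and a scale $\sigma_0\ge1/\polylog(m)$ such that every training set admits a network $\W$ with these properties.
\begin{enumerate}
\item $\|W_d\|_2\le3$ for all $d$, and $\prod_d\|W_d\|_2=\tilde\Oh(\sqrt m)$.
\item On training inputs the margin is $1$, and all hidden-layer norms and interlayer Jacobians are bounded in norm by $60$.
\item On training inputs all pre-activations have magnitude at least $1/\tilde\Oh(\sqrt m)$. In each layer, all but a $1/D$ fraction have magnitude at least $1/(2\sqrt H)$.
\item For every $\sigma\le\sigma_0$, with probability $1-1/m$, adding $\N(0,\sigma^2)$ noise to all weights moves every layer by at most $\sigma/(2\sigma_0)$ on every training input.
\item $\err_\D(\W)\ge0.49$.
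\end{enumerate}
In contrast, with probability $1-1/m$ over $S$, the stochastic network $\N(\W,\sigma_0^2I)$ has test error $\tilde\Oh(1/\sqrt m)$.
\end{theorem}

For this network, with a zero or He initialization, every factor in Theorem~4.1 of \citet{nk19a} is polylogarithmic in $m$, apart from $1/\sqrt m$ and the inverse of the smallest pre-activation. If that inverse were dropped, raised to a power below one, or replaced by the inverse of the median, the bound would tend to zero and contradict item 5.

The proofs (Appendix~\ref{app:noise}) use a chain of single units that amplifies a tiny signal, which is present only away from the training set. Noise would normally set off such a chain on training inputs too. We prevent this with a group of nearly idle \emph{guard} units in each layer. The ReLU turns any noise they receive into a positive signal, and this signal switches off the chain in the next layer.

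\section{Summary and future work}

We have shown that certifying a deep ReLU network from its training set can require exponentially more data than certifying a compressed version of it, if the certificate must be computed efficiently. This holds for bounds of every form, including those tailored to gradient descent. For Gaussian noise-resilience the obstacle is unconditional, and the known dependence on the smallest pre-activation is optimal.

An efficient theory of the original network must therefore use something our results exclude. Smooth activations and unlabeled data both suffice. Conditions stronger than small Lipschitz constants may also be checkable and hold in practice. We do not know whether Theorem~\ref{thm:gd} holds for a standard Gaussian initialization, and we regard this as the main open question.

\begin{thebibliography}{99}\small

\bibitem[Abbe and Sandon(2020)]{as20} E.~Abbe and C.~Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020.

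\bibitem[Arora et~al.(2018)]{agnz18} S.~Arora, R.~Ge, B.~Neyshabur, and Y.~Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.

\bibitem[Bartlett et~al.(2017)]{bft17} P.~Bartlett, D.~Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.

\bibitem[Bartlett et~al.(2019)]{bhlm19} P.~Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.

\bibitem[Bazinet et~al.(2026)]{bzg26} M.~Bazinet, V.~Zantedeschi, and P.~Germain. Bound to disagree: Generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.

\bibitem[Beame et~al.(1986)]{bch86} P.~Beame, S.~Cook, and H.~J. Hoover. Log depth circuits for division and related problems. \emph{SIAM J. Comput.}, 1986.

\bibitem[Biggs and Guedj(2022)]{bg22} F.~Biggs and B.~Guedj. On margins and derandomisation in PAC-Bayes. \emph{AISTATS}, 2022.

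\bibitem[Decatur et~al.(1999)]{dgr99} S.~Decatur, O.~Goldreich, and D.~Ron. Computational sample complexity. \emph{SIAM J. Comput.}, 1999.

\bibitem[Dinh et~al.(2017)]{dpbb17} L.~Dinh, R.~Pascanu, S.~Bengio, and Y.~Bengio. Sharp minima can generalize for deep nets. \emph{ICML}, 2017.

\bibitem[Dziugaite and Roy(2017)]{dr17} G.~K. Dziugaite and D.~Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. \emph{UAI}, 2017.

\bibitem[Gastpar et~al.(2024a)]{gnsw24a} M.~Gastpar, I.~Nachum, J.~Shafer, and T.~Weinberger. Fantastic generalization measures are nowhere to be found. \emph{ICLR}, 2024.

\bibitem[Gastpar et~al.(2024b)]{gnsw24b} M.~Gastpar, I.~Nachum, J.~Shafer, and T.~Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

\bibitem[Goldwasser et~al.(2022)]{gkvz22} S.~Goldwasser, M.~Kim, V.~Vaikuntanathan, and O.~Zamir. Planting undetectable backdoors in machine learning models. \emph{FOCS}, 2022.

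\bibitem[Golowich et~al.(2018)]{grs18} N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.

\bibitem[Hochreiter and Schmidhuber(1997)]{hs97} S.~Hochreiter and J.~Schmidhuber. Flat minima. \emph{Neural Computation}, 1997.

\bibitem[Hsu et~al.(2021)]{hjtw21} D.~Hsu, Z.~Ji, M.~Telgarsky, and L.~Wang. Generalization bounds via distillation. \emph{ICLR}, 2021.

\bibitem[Impagliazzo et~al.(2001)]{ipz01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{JCSS}, 2001.

\bibitem[Katz et~al.(2017)]{katz17} G.~Katz, C.~Barrett, D.~Dill, K.~Julian, and M.~Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. \emph{CAV}, 2017.

\bibitem[Lemire Paquin et~al.(2026)]{lcg26} A.~Lemire Paquin, B.~Chaib-Draa, and P.~Gigu\`ere. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

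\bibitem[Maurer(2004)]{maurer04} A.~Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

\bibitem[Nagarajan and Kolter(2019a)]{nk19a} V.~Nagarajan and J.~Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. \emph{ICLR}, 2019.

\bibitem[Nagarajan and Kolter(2019b)]{nk19b} V.~Nagarajan and J.~Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. \emph{NeurIPS}, 2019.

\bibitem[Neyshabur et~al.(2017)]{nbms17} B.~Neyshabur, S.~Bhojanapalli, D.~McAllester, and N.~Srebro. Exploring generalization in deep learning. \emph{NeurIPS}, 2017.

\bibitem[Neyshabur et~al.(2018)]{nbs18} B.~Neyshabur, S.~Bhojanapalli, and N.~Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. \emph{ICLR}, 2018.

\bibitem[Servedio(2000)]{servedio00} R.~Servedio. Computational sample complexity and attribute-efficient learning. \emph{JCSS}, 2000.

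\bibitem[Shamir(1979)]{shamir79} A.~Shamir. How to share a secret. \emph{Commun. ACM}, 1979.

\bibitem[Virmaux and Scaman(2018)]{vs18} A.~Virmaux and K.~Scaman. Lipschitz regularity of deep neural networks: Analysis and efficient estimation. \emph{NeurIPS}, 2018.

\bibitem[Wei and Ma(2019)]{wm19} C.~Wei and T.~Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. \emph{NeurIPS}, 2019.

\bibitem[Wei and Ma(2020)]{wm20} C.~Wei and T.~Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. \emph{ICLR}, 2020.

\bibitem[Wen et~al.(2023)]{wlm23} K.~Wen, Z.~Li, and T.~Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. \emph{NeurIPS}, 2023.

\bibitem[Yun et~al.(2019)]{ysj19} C.~Yun, S.~Sra, and A.~Jadbabaie. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. \emph{NeurIPS}, 2019.

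\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{Notations and useful lemmas}
\label{app:tools}

We identify $\F_q$ with $\{0,\dots,q-1\}$ when its elements are used as numbers. In Appendices~\ref{app:lock}--\ref{app:gd}, $m$ is larger than a suitable absolute constant. We often use $\|W\|_2\le\|W\|_F\le\|W\|_{1,1}$.

\subparagraph{Computing with ReLU layers.}
A quantity is \emph{available} at a layer of a subnetwork if, on the inputs under consideration, it is a fixed linear combination of that layer's activations.

\begin{lemma}
\label{lem:compute}
Suppose that the constant $1$ is available at some layer. Each of the following can be made available at the next layer.
\begin{enumerate}
\item Any available quantity, using two units.
\item A continuous piecewise linear function with $K$ pieces of an available quantity in $[0,R]$, using $K+1$ units.
\item Any function with values in $[-R,R]$ of at most three available integers in $[-R,R]$, using $\poly(R)$ units and coefficients of size $\poly(R)$.
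\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, write $z=\phi(z)-\phi(-z)$. For item 2, write the function as $g(0)+\sum_ic_i\phi(z-b_i)$, where the $b_i$ are the left endpoints of the pieces. For item 3, shift the integers by $R$ and read them as the digits of one integer in base $2R+1$. Then apply item 2 to the linear interpolation of the function.
\end{proof}

Our decoders have constantly many layers, $\poly(m)$ units and weights of size $\poly(m)$. To \emph{scale down} such a subnetwork means to multiply each of its matrices by $m^{-c}$, where the constant $c$ is chosen so that each has $\|\cdot\|_{1,1}\le m^{-2}$. Since $\phi$ is positively homogeneous, this multiplies its last layer by a factor $\tau=m^{-C_0}$, with $C_0\ge1$ an absolute constant.

\subparagraph{Probabilistic tools.}
We use the following standard facts.

\begin{lemma}
\label{lem:gauss}
Let $\xi$ be a standard Gaussian vector of dimension at most $H$. Then $\Pr[\|\xi\|>2\sqrt H]\le e^{-H/2}$, and $\Pr[\xi_1>\rho]\le e^{-\rho^2/2}$ for $\rho\ge0$. Among any $k$ fixed coordinates, at least $k/8$ exceed $1$, except with probability $e^{-k/500}$.
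\end{lemma}

The first two claims follow from Gaussian concentration. The third follows from Hoeffding's inequality and $\Pr[\xi_1>1]>0.158$.

\begin{lemma}[PAC-Bayesian theorem; \citealp{maurer04}]
\label{lem:pb}
Fix a prior $Q_0$ and $m\ge8$. With probability $1-\delta$, for every posterior $Q$, the expected test error exceeds the expected training error by at most $\sqrt{(KL(Q\|Q_0)+\ln(2\sqrt m/\delta))/(2m)}$.
\end{lemma}

\section{Proof for Theorem~\ref{thm:framework}}
\label{app:framework}

For $\key\in\F_q^\Lambda$, let $\mathcal S_\key$ be the law of $S$ when $p$ is uniform subject to $p(0)=\key$ and $S\sim\D_p^m$. Condition on the labels and identifiers. There are at most $m$ distinct identifiers, and all are nonzero. A polynomial of degree at most $m$ can take arbitrary values at $m+1$ points, so the values of $p$ at the distinct identifiers are independent and uniform. Hence $\mathcal S_\key=\mathcal S_{\mathbf 0}$ for every $\key$. This law can be sampled in time $\poly(m)$, up to exponentially small error.

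Let $\pi(\Phi)=\Pr_{S\sim\mathcal S_{\mathbf 0}}[B(\Phi,S)<0.99]$. Suppose that $\key$ satisfies $\Phi$, and fix $p$ with $p(0)=\key$. If $B<0.99$, then the test error either exceeds $B$ or is below $0.99$. By Equations~\ref{eq:valid} and~\ref{eq:fail}, this has probability at most $0.06$. Averaging over $p$ and using $\mathcal S_\key=\mathcal S_{\mathbf 0}$ gives $\pi(\Phi)\le0.06$.

Now suppose that the second alternative of the theorem fails. Then for all large $n$, all unsatisfiable $\Phi$ and all $p$, we have $\Pr[B<0.99]>0.08$. Hence $\pi(\Phi)>0.08$. A constant number of independent runs of $B$ distinguishes the two cases with probability $2/3$, which is the first alternative. \qed

\section{Proof for Proposition~\ref{prop:upper}}
\label{app:upper}

Fix an integer $K\ge1$ and a network with $\kappa(\W)\le K$. Let $\eta=1/(8DK^2)$, and obtain $\hat\W$ by rounding each weight toward zero to a multiple of $\eta^2/K$. Each rounding error is at most $\eta^2/K$, and at most the magnitude of the weight. Therefore
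\[
\|\hat W_d-W_d\|_F^2\le(\eta^2/K)\,\|W_d\|_{1,1}\le\eta^2.
\]
In units of $\eta^2/K$, the absolute entries of $\hat\W$ sum to at most $DK^2/\eta^2=64D^3K^6$. So $\hat\W$ lies in a fixed set of at most $(2P+1)^{64D^3K^6}$ networks.

Replacing one layer at a time gives $\|\hat\h^d-\h^d\|\le\sum_{j\le d}K\eta\|\hat\h^{j-1}\|$. Since $\|\h^d\|\le2K$, induction gives $\|\hat\h^d\|\le3K$ and $\|\hat\h^d-\h^d\|\le3/8$ for all $d$ and all inputs. Hence
\[
\one[yf(\x;\W)\le0]\ \le\ \one[yf(\x;\hat\W)\le1/2]\ \le\ \one[yf(\x;\W)<1].
\]
Apply Hoeffding's inequality to the middle term, with a union bound over the finite set and failure probability $\delta/(2K^2)$. A union bound over $K$ completes the proof. \qed

\section{Locks}
\label{app:lock}

Fix a formula $\Phi$ of size $n\le m$, and write $\bar\ell$ for the negation of a literal $\ell$. A \emph{check} consists of three layers that map $v\in\R^\Lambda$ to $v'\in\R^\Lambda$:
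\[
w_\ell=\phi(v_\ell-v_{\bar\ell}),\qquad
e_\Gamma=\phi\Big(\sum_{\ell\in\Lambda}w_\ell-n\sum_{\ell\in\Gamma}w_\ell\Big),\qquad
v'_\ell=\phi\Big(w_\ell-\sum_\Gamma e_\Gamma\Big).
\]
Here $\Gamma$ ranges over the clauses, and the second layer also copies $w$. Each of the three matrices has $\|\cdot\|_{1,1}\le7n^2$. We divide each by $7n^2$, so that each has norm at most $1$.

\begin{lemma}
\label{lem:check}
If $\Phi$ is unsatisfiable, a check maps every $v$ to $0$. If $\key$ satisfies $\Phi$ and $c\ge0$, it maps $c\,\key$ to $(7n^2)^{-3}c\,\key$.
\end{lemma}

\begin{proof}
By homogeneity we may ignore the division. At most one of $w_\ell,w_{\bar\ell}$ is positive, so some assignment makes every literal with $w_\ell>0$ true. If $\Phi$ is unsatisfiable, this assignment falsifies a clause $\Gamma$. Then $w$ vanishes on $\Gamma$, so $e_\Gamma=\sum_\ell w_\ell$ and $v'=0$.

If $v=c\,\key$, then $w=c\,\key$ and $\sum_\ell w_\ell=nc$. Every clause contains a true literal, so every $e_\Gamma$ is zero and $v'=w$.
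\end{proof}

Fix constants $C_0\ge1$ and $d_0$, and set
\[
L=\lceil6\log_2(7n^2)\rceil,\qquad J=\lceil2\log_2(4m^{C_0})/L\rceil,\qquad D=d_0+J(L+3)+2.
\]
Then $\log_2m\le D=\Oh(\log m)$. A \emph{stage} is a run of $L$ layers with matrix $2I$, followed by a check. A \emph{lock} is a sequence of $J$ stages. Each stage multiplies a nonnegative multiple of a satisfying assignment by $2^L(7n^2)^{-3}\ge2^{L/2}$. The lock therefore multiplies it by at least $4m^{C_0}$.

\begin{definition}
A \emph{base network} is a network of depth $D$ with the following properties.
\begin{itemize}
\item Every hidden layer has two \emph{label units}, with activations $o_\pm=\one[y=\pm1]$.
\item Layer $d_0$ has two designated groups of units, with activations $v^+,v^-\in\R^\Lambda$.
\item $\|W_d\|_2\le1+1/m$ for $d<D$, $\|W_D\|_2\le3$, and $\|W_d\|_{1,1}\le5$ for all $d$.
\end{itemize}
To \emph{lock} it, feed $v^+$ and $v^-$ into two separate locks, which occupy layers $d_0+1,\dots,D-2$. Call their outputs $\tilde v^\pm$. For a fixed literal $\ell_1$, add to layer $D-1$ two \emph{alarm units}
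\[
\alpha_\pm=\phi\big(\tilde v^\pm_{\ell_1}+\tilde v^\pm_{\bar\ell_1}-o_+-o_-\big),
\]
and add $\alpha_--\alpha_+$ to the output.
\end{definition}

\begin{lemma}
\label{lem:lock}
A locked base network has all spectral norms at most $4$, and satisfies the following.
\begin{enumerate}
\item If $v^+=v^-=0$ on an example, then all lock units are zero and both alarms have pre-activation $-1$.
\item If $\key$ satisfies $\Phi$, and an example with label $y$ has $v^y=m^{-C_0}\key$ and $v^{-y}=0$, then locking decreases $yf$ by at least $3$.
\item If $\Phi$ is unsatisfiable, then locking does not change $f$, and $\kappa=\Oh(n^{12})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rows added to a hidden layer have spectral norm at most $\sqrt8$, and the output row gains two entries $\pm1$. This gives the bound $4$. Item 1 is immediate. In item 2, $\tilde v^y=c\,\key$ with $c\ge4$, so $\alpha_y=c-1\ge3$ and $\alpha_{-y}=0$.

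For item 3, Lemma~\ref{lem:check} gives $\tilde v^\pm=0$, so the alarms are zero. Every matrix has $\|\cdot\|_{1,1}=\Oh(n)$. It remains to bound the Lipschitz constant of a block of consecutive layers, which we first take among layers $1,\dots,D-2$.

Base units do not depend on lock units, so the base part of the block has Lipschitz constant at most $(1+1/m)^D\le2$. If the block contains all three layers of some check, its lock part is identically zero. Otherwise it meets at most one run of doubling layers, because any two runs are separated by a check. Its lock part then has Lipschitz constant at most $2\cdot2^L$, where the factor $2$ covers any base layers before the lock. The last two layers contribute a factor of at most $16$. Since $2^L\le2(7n^2)^6$, the claim follows.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}
\label{app:main}

\subparagraph{Encoding.}
Let $M=\lceil\sqrt{m+1}\rceil$. The input begins with $\one[y=1]$, $\one[y=-1]$ and $1$. Its remaining coordinates are the following integers, each divided by $m^5$ so that $\|\x\|\le2$:
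\begin{itemize}
\item the values $p_\ell(t)$, for $\ell\in\Lambda$;
\item the residues $t^j\bmod q$, for $0\le j<M$;
\item the binary digits $\gamma_{i,c}$ of $(t^{iM}\bmod q)=\sum_c2^c\gamma_{i,c}$, for $0\le i<M$.
\end{itemize}

\subparagraph{The learner.}
The training identifiers $t_1,\dots,t_m$ are distinct except with probability $m^2/(2(q-1))\le1/m$. If they are distinct, the learner computes the polynomials $\hat p_\ell$ of degree at most $m$ that agree with $p_\ell$ at every $t_i$ and vanish at $0$. Otherwise it sets $\hat p_\ell=0$. In the first case,
\begin{equation}
p_\ell(t)-\hat p_\ell(t)=p_\ell(0)\prod_{i=1}^m(1-t/t_i),
\label{eq:residual}
\end{equation}
since both sides have degree at most $m$ and agree at $0,t_1,\dots,t_m$.

\subparagraph{The decoder.}
Let $\hat p_{\ell,j}$ be the coefficients of $\hat p_\ell$, extended by zeros. The integer
\[
Y_{\ell,i}=\sum_{0\le j<M}\hat p_{\ell,iM+j}\,(t^j\bmod q)\ \in[0,Mq^2]
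\]
is a linear function of $\x$. The first layer computes $\gamma_{i,c}Y_{\ell,i}=\phi(Y_{\ell,i}-Mq^2(1-\gamma_{i,c}))$. It also carries along the values $p_\ell(t)$, and every layer carries the constant and the label. This makes
\[
\zeta_\ell=q-p_\ell(t)+\sum_{i,c}2^c\gamma_{i,c}Y_{\ell,i}
\]
available. It is an integer congruent to $\hat p_\ell(t)-p_\ell(t)$ modulo $q$, and $0\le\zeta_\ell\le q+M^2q^3\le qM^{15}$.

For $s=14,13,\dots,0$ in turn, replace $\zeta_\ell$ by its distance to the nearest multiple of $qM^s$. Each replacement is a piecewise linear function with $2M$ pieces on $[0,qM^{s+1}]$, so it takes one layer by Lemma~\ref{lem:compute}. It also preserves the residue modulo $q$ up to sign. The final value is an integer in $[0,q/2]$ that vanishes exactly when $p_\ell(t)=\hat p_\ell(t)$. One more layer makes its minimum with $1$ available, and we call this bit $b_\ell$. The last layer computes
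\[
v^{\pm}_\ell=\phi\big(b_\ell+\one[y=\pm1]-1\big).
\]
The decoder has $d_0=18$ layers, width $\Oh(n\sqrt m\log m)$ and weights of size $\poly(m)$. We scale it down, which multiplies $v^\pm$ by $m^{-C_0}$.

\subparagraph{The network.}
Add label units that copy the first two input coordinates through all layers, with output weights $2$ and $-2$. The result is a base network with $f=2y$. The learner $A_\Phi$ returns its locked version, and runs in time $\poly(m)$.

Suppose that $p(0)=\key$ satisfies $\Phi$ and that the training identifiers are distinct. By Equation~\ref{eq:residual}, every example with a new identifier has $b=\key$. By Lemma~\ref{lem:lock}, it has $yf\le-1$. Such examples have probability $1-m/(q-1)\ge0.99$, so Equation~\ref{eq:fail} holds. If instead $\Phi$ is unsatisfiable, then for every $S$ the network has $yf=2$ on all examples and $\kappa=\Oh(n^{12})$.

\subparagraph{Conclusion.}
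Apply Theorem~\ref{thm:framework} to the bound $(\Phi,S)\mapsto B(A_\Phi(S),S)$. With $m=n^{\lceil13/\epsilon\rceil}$, the assumption $\mathsf{NP}\not\subseteq\mathsf{BPP}$ excludes the first alternative. For large $n$ we have $\kappa\le m^\epsilon$, and the width is at most $m^{1/2+\epsilon}$. With $m=2^{\lceil\sqrt n\rceil}$ for large $n$, rETH excludes the first alternative. In this case $n\le\log_2^2m\le D^2$, so $\kappa=\Oh(D^{24})$ and the width is $\Oh(\sqrt m\log^3m)$. In both cases the second alternative is the claim of the theorem. \qed

\section{Proof for Theorem~\ref{thm:gd}}
\label{app:gd}

Here the learner cannot interpolate. Instead, one gradient step stores the training set in the first layer, and the network interpolates at prediction time.

\subparagraph{Encoding.}
Let $I=(\F_q\setminus\{0\})\times\Lambda\times\F_q$, so that $|I|\le8m^7$. The \emph{record} $z\in\{0,1\}^I$ of an example has ones at the $2n$ positions $(t,\ell,p_\ell(t))$. The input is
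\[
\x=\big(\one[y=1],\ \one[y=-1],\ 1,\ z/(2n)\big).
\]
Then $\|\x\|_1=3$, and any two inputs satisfy $1\le\langle\x,\x'\rangle\le3$.

Let $m_\pm$ count the training examples with each label. Let $G$ be the event that the training identifiers are distinct and $0.4\le m_+/m\le0.6$. For large $m$, $\Pr[G]\ge0.99$.

\subparagraph{The initialization.}
Let $\beta=m^{-10}$. The base network has the following parts, and all weights not mentioned are zero.
\begin{itemize}
\item \emph{Label units} copy the first two input coordinates through all layers. Their output weights are zero.
\item For each $j\in I$, layer 1 has a \emph{memory unit} $\mu_j$ with pre-activation $2\beta$.
\item The \emph{write path} has, for each $j\in I$, a unit $\nu_j=\phi(\beta(3-2z_j))$ in layer 1 and a \emph{gate} $\phi(\beta(\mu_j-\nu_j))$ in layer 2. A single \emph{carrier} in layer 3 has weight $\beta$ from every gate. It is copied with weight $1$ up to layer $D-1$, and has output weight $\beta$.
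\item The \emph{decoder} has a copy of $\beta\x$ in layer 1. Its layer 2 reads this copy and the memory units, and it ends in layer $d_0=5$.
\end{itemize}

\subparagraph{The decoder.}
Let $\theta=4\beta^3/m$ and $e_j=\mu_j-2\beta$. Layer 2 carries $1$, $y$ and $z$, and makes
\[
s_j=\min\{1,|e_j|/\theta\}=\big(\phi(e_j)-\phi(e_j-\theta)+\phi(-e_j)-\phi(-e_j-\theta)\big)/\theta
\]
available. At initialization $s=0$. We will show that on $G$, after one step, $s$ is the sum of the training records.

We compute products through discrete logarithms, as in \citet{bch86}. Fix a generator $g$ of the multiplicative group of $\F_q$. For distinct nonzero $u,u'$, define $\lambda(u,u')\in\{0,\dots,q-2\}$ by $g^{\lambda(u,u')}=u'/(u'-u)$. The following integers are available at layer 2 and have size $\poly(m)$:
\[
N_u=\sum_{b}(s+z)_{(u,\ell_1,b)},\qquad
V_{u,\ell}=\sum_bb\,(s+z)_{(u,\ell,b)},\qquad
E_u=\sum_{u'\ne u}N_{u'}\lambda(u,u').
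\]
By Lemma~\ref{lem:compute}, layer 3 makes $\one[N_u=1]$ and $Q_{u,\ell}=V_{u,\ell}\,g^{E_u}\bmod q$ available. Layer 4 then makes
\[
v^\pm_\ell=\one\Big[y=\pm1,\ \ \sum_u\one[N_u=1]=m+1,\ \ \sum_uQ_{u,\ell}\equiv1\!\!\pmod q\Big]
\]
available, and layer 5 has these values as its activations. We scale down layers 2 to 5 of the decoder, which multiplies $v^\pm$ by $m^{-C_0}$.

If $s=0$, the count $\sum_u\one[N_u=1]$ equals $1$, so $v^\pm=0$. Now let $s$ be the sum of $m$ records with distinct identifiers. If the current identifier is one of these, the count is $m-1$ and again $v^\pm=0$. If it is new, the set $X=\{u:N_u=1\}$ has $m+1$ elements, and Lagrange's formula gives
\[
\sum_uQ_{u,\ell}\equiv\sum_{u\in X}p_\ell(u)\prod_{u'\in X\setminus\{u\}}\frac{u'}{u'-u}=p_\ell(0).
\]
So if $p(0)=\key$ is an assignment, then $v^y=m^{-C_0}\key$ and $v^{-y}=0$.

Each hidden matrix consists of at most three unit entries, in distinct rows and columns, plus a matrix with $\|\cdot\|_{1,1}=\Oh(n|I|\beta+m^{-2})=\Oh(m^{-2})$. So we have defined a base network. Let $\Z$ be its locked version. It depends only on $\Phi$ and $m$, and can be computed in time $\poly(m)$.

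\subparagraph{The gradient at initialization.}
On every example, gate $j$ has pre-activation $\beta^2(2z_j-1)$ and the carriers equal $2n\beta^3$. By Lemma~\ref{lem:lock}, the lock units are zero and the alarms are strictly inactive. Hence $f=2n\beta^4<1$, and every example is in the linear part of the hinge loss.

The output is differentiable in the weights at $\Z$. To see this, note that the alarms stay zero near $\Z$. Apart from the alarms, the output, the write path and the memory units have nonzero incoming weights only from the input, the write path and the memory units. All units of the last two kinds have nonzero pre-activations. Under a perturbation $\U$, any other unit changes by $\Oh(\|\U\|_F)$ and reaches them only through a weight of size $\Oh(\|\U\|_F)$, which is a second-order effect.

The first step therefore adds $\frac4m\sum_iy_i\,\boldsymbol\delta^d(\x_i)\,\h^{d-1}(\x_i)^\top$ to $Z_d$, where $\boldsymbol\delta^d$ is the derivative of $f$ with respect to the pre-activations of layer $d$. This derivative equals $1$ at the output, $\beta$ at the carriers, $\beta^2z_j$ at gate $j$, $\beta^3z_j$ at $\mu_j$ and $-\beta^3z_j$ at $\nu_j$. It is zero at all other units.

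\subparagraph{The network after one step.}
The incoming weights of the label, decoder, lock and alarm units do not change. Neither do the outgoing weights of the lock and alarm units, because these units are zero on all training inputs. For $d<D$ we have $\|\boldsymbol\delta^d\|_1\le\beta$ and $\|\h^{d-1}\|_1\le3$, so the update has $\|\cdot\|_{1,1}\le12\beta$. The output weights of the label units become $4m_+/m$ and $-4m_-/m$. The output weight of the carrier changes by at most $8n\beta^3$.

On $G$, it follows that the new network $\W$ is again a locked base network, and that $\|\W-\Z\|_F\le3$. The last carrier is at most $2\|\x\|\le4$ and has output weight at most $2\beta$. So the output of the base network satisfies $1.5\le yf\le2.5$ on every example.

On an input $\x$, the memory units now satisfy
\[
\mu_j-2\beta=\theta\sum_{i=1}^my_i\,z_j(\x_i)\,\langle\x_i,\x\rangle.
\]
On $G$, at most one training record contains $j$. The right side is zero if none does, and otherwise has magnitude between $\theta$ and $3\theta$. Hence $s$ is the sum of the training records, as claimed.

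\subparagraph{Conclusion.}
On $G$, every training input has $v^\pm=0$ and thus $yf\ge1.5$. The loss vanishes in a neighborhood of $\W$, so gradient descent stops. If $p(0)$ satisfies $\Phi$, Lemma~\ref{lem:lock} gives $yf\le-0.5$ on every example with a new identifier, so Equation~\ref{eq:fail} holds. If $\Phi$ is unsatisfiable, it gives $yf\ge1.5$ on every example and $\kappa(\W)=\Oh(n^{12})$.

Apply Theorem~\ref{thm:framework} with the same two choices of $m$ as in Appendix~\ref{app:main}. For the resulting $\Phi$ and $p$, the events $G$ and $B\ge0.99$ hold together with probability at least $0.91$. \qed

\section{Proofs for Section~\ref{sec:noise}}
\label{app:noise}

\subsection{Main lemma}

Fix $s\ge1$, $\epsilon,\theta\in(0,1]$, $\nu>0$ and $D\ge5$, and put
\begin{equation}
k=\lceil2048\,s^2\epsilon^{-2}\ln(3mD/\delta)\rceil,\qquad\lambda=\epsilon\sqrt k\ge1.
\label{eq:k}
\end{equation}
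A \emph{guarded chain} in a network consists of the following units.
\begin{itemize}
\item Each hidden layer $d$ has $k$ \emph{guards}, whose average activation we call $c_d$. Each guard has pre-activation $\nu$ in layer 1, taken from the constant input, and $\theta c_{d-1}$ in layer $d>1$.
\item Each layer $d=3,\dots,D-1$ has a \emph{chain unit}:
\[
u_3=\phi(\langle\mathbf w,\h^2\rangle-\lambda c_2),\qquad u_d=\phi(g_du_{d-1}-\lambda c_{d-1})\quad(d\ge4).
\]
\end{itemize}
The weights between guards of consecutive layers have Frobenius norm $\theta$, and those from the guards to a chain unit have norm $\epsilon$. Let $\W^0$ have all gains $g_d=0$. Let $\W^1$ be the same network with gains $g_d\in[1,s]$.

\begin{lemma}
\label{lem:chain}
Suppose that $\W^0$ has width at most $H$ and spectral norms at most $s$. Suppose also that $\|\mathbf w\|\le\omega:=\theta/(128s\sqrt H)$, and that $\langle\mathbf w,\h^2\rangle\le0$ on all training inputs. Then $\W^0$ and $\W^1$ are $(s/\sqrt H,\delta)$-indistinguishable on $S$. On every example, $\W^1$ satisfies
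\begin{equation}
u_{D-1}\ge\Big(\prod_{d=4}^{D-1}g_d\Big)\big(\langle\mathbf w,\h^2\rangle-D\lambda\nu\big).
\label{eq:amplify}
\end{equation}
\end{lemma}

\begin{proof}
Without noise, $c_d=\theta^{d-1}\nu\in(0,\nu]$. Thus $u_3\ge\langle\mathbf w,\h^2\rangle-\lambda\nu$ and $u_d\ge g_du_{d-1}-\lambda\nu$. Since $g_d\ge1$, induction gives Equation~\ref{eq:amplify}.

On a training input, all chain units have strictly negative pre-activations in both networks. The networks differ only in weights that leave these units. This proves item 1 of Definition~\ref{def:indist}.

For item 2, fix a training input and let $\sigma_d\in\{0,\sigma\}$ be the noise level of layer $d$. We put a tilde on the activations of $\W^0+\U$. The noise adds $U_d\tilde\h^{d-1}=r_d\xi_d$ to the pre-activations of layer $d$, where $r_d=\sigma_d\|\tilde\h^{d-1}\|$ and $\xi_d$ is standard Gaussian given the earlier layers. (If $r_d=0$, let $\xi_d$ be an independent Gaussian vector.)

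Let $\rho=\lambda/(32s)$, and consider the event that in every layer:
\begin{enumerate}
\item[(a)] $\|\xi_d\|\le2\sqrt H$;
\item[(b)] the coordinate of $\xi_d$ at the chain unit, if there is one, is at most $\rho$;
\item[(c)] if the layer is hidden, at least $k/8$ of the coordinates of $\xi_d$ at the guards exceed $1$.
\end{enumerate}
Since $H\ge k$, Lemma~\ref{lem:gauss} shows that each condition fails with probability at most $\exp(-\epsilon^2k/(2048s^2))\le\delta/(3mD)$. So the event holds for all training inputs with probability $1-\delta$. On it, (a) and (c) give
\begin{equation}
\|\tilde\h^d\|\le(s+2\sigma\sqrt H)\|\tilde\h^{d-1}\|\le3s\|\tilde\h^{d-1}\|,\qquad
\tilde c_d\ge\frac{r_d}8,\qquad\tilde c_2\ge\frac{\theta\tilde c_1+r_2}8\ge\frac{\theta(r_1+r_2)}{64}.
\label{eq:guards}
\end{equation}

We first bound the chain units of $\W^0+\U$. By (a), $\|\tilde\h^2-\h^2\|\le2\sqrt H(sr_1+r_2)$. Hence
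\[
\langle\mathbf w,\tilde\h^2\rangle\le2\omega s\sqrt H(r_1+r_2)=\theta(r_1+r_2)/64\le\lambda\tilde c_2.
\]
So every chain unit has a nonpositive pre-activation before its own noise is added. By (b), $\tilde u_d\le\rho r_d$ for all $d\ge3$.

We now show by induction that $\W^1+\U$ has the same activations. Suppose that the two networks agree up to layer $d$. In layer $d+1$ they then receive the same noise, and they can differ only at the chain unit, through the term $g_{d+1}\tilde u_d$. If $\tilde u_d=0$, they agree. Otherwise $r_d>0$, so $\sigma_d=\sigma$, and Equation~\ref{eq:guards} gives $r_{d+1}\le3sr_d$. In both networks, the pre-activation of the next chain unit is then at most
\[
s\rho r_d-\lambda r_d/8+3s\rho r_d=0.
\]
So this unit is zero in both, which completes the induction.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:twin}}

\subparagraph{Detecting the training set.}
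We use a two-level construction of the kind used for memorization \citep{ysj19}. Write $t=\langle\mathbf e,\x\rangle\in[-2,2]$. With probability $1-\delta$, the training values of $t$ are more than $r$ apart. Sort them and split them into at most $M=\lceil\sqrt m\rceil$ consecutive blocks $t_{i,1},\dots,t_{i,M}$, repeating the last value if necessary. Define
\[
R_i(t)=\frac{\phi(t-t_{i,1}+r)-\phi(t-t_{i,1})}r,\qquad
P_j(t)=t_{1,j}+\sum_{i\ge2}(t_{i,j}-t_{i-1,j})R_i(t),
\]
and
\[
\Psi(t)=r-\sum_{j=1}^M\phi\big(r-|t-P_j(t)|\big).
\]
At $t=t_{i,j}$, the ramps $R_{i'}$ equal $1$ for $i'\le i$ and $0$ for $i'>i$. So $P_j(t)=t$ and $\Psi(t)\le0$.

Call $t$ \emph{far} if it is more than $r$ away from every training value. Far inputs have probability at least $1-\delta$. For such $t$, the ramps lie in $\{0,1\}$ and are nonincreasing in $i$. So every $P_j(t)$ is a training value, and $\Psi(t)=r$.

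Two hidden layers make $\Psi$ available. The first has the constant, $\phi(t+2)$ and the units of the ramps. The second has the constant and three units for each $j$, using $\phi(r-|z|)=\phi(z+r)-2\phi(z)+\phi(z-r)$. The two matrices and the final linear combination have Frobenius norms at most $6\sqrt M$, $15M/r$ and $3\sqrt M$.

\subparagraph{The two networks.}
Add these detector units and a guarded chain to $\W$, with $\theta=\epsilon$ and with $s+2$ in place of $s$ in Equation~\ref{eq:k} and Lemma~\ref{lem:chain}. The width is at most $H'=H+3M+k+1$, and we take $\omega=\epsilon/(128(s+2)\sqrt{H'})$. Multiply the two detector matrices by $\epsilon/(6\sqrt M)$ and $\epsilon r/(15M)$. Let $\mathbf w$ be the final linear combination multiplied by $\omega/(3\sqrt M)$. Then $\langle\mathbf w,\h^2\rangle\le0$ on training inputs, while on far inputs
\[
\langle\mathbf w,\h^2\rangle=\tau:=\frac{\epsilon^2r^2\omega}{270M^2}.
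\]
Set $\nu=\tau/(2D\lambda)$ and $g_d=\|W_d\|_2$, and give $u_{D-1}$ the output weight $\epsilon$.

In each layer of $\W^0$, the new weights fall into at most three groups, each of Frobenius norm at most $\epsilon$. Also $u_{D-1}=0$ in $\W^0$ on every input. This proves item 1. Up to these small weights, $W^1_d$ is block diagonal with blocks $W_d$ and $g_d$, which proves item 2. Item 3 is Lemma~\ref{lem:chain}.

Finally, on far inputs Equation~\ref{eq:amplify} gives
\[
f(\x;\W^1)\ge f(\x;\W)+\frac{\epsilon\tau}2\prod_{d=4}^{D-1}\|W_d\|_2.
\]
Since $M^2\le4m$, Equation~\ref{eq:gain} with a large enough $C$ makes the last term at least $Y$. This proves item 4. \qed

\subsection{Proof for Theorem~\ref{thm:sharp}}

Let $N=100m$. The input is $\x=(1,y,\mathbf e_i)\in\R^{N+2}$, where $y$ is uniform and $\mathbf e_i$ is an independent, uniformly chosen standard basis vector. Use a guarded chain with $s=2$, $\theta=1$, $\epsilon=1/D$, $\delta=1/m$ and gains $g_d=2$. Set
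\[
K=kD,\qquad H=2K+k+1,\qquad\omega=\frac1{256\sqrt H},\qquad\nu=\frac{\omega}{4D\lambda\sqrt N}.
\]
Let $D\ge5$ be the smallest integer with $2^{D-4}>4D\sqrt N/\omega$. The right side is $\sqrt m\,\poly(D,\log m)$. Hence $2^D=\tilde\Oh(\sqrt m)$, $H=\Oh(\log^4m)$ and $1/\nu=\tilde\Oh(\sqrt m)$.

\subparagraph{The network.}
Layer 1 has $K$ \emph{signal units} with pre-activation $(1+y/2)/\sqrt K$, and $K$ more with pre-activation $(1-y/2)/\sqrt K$. They are copied through all layers and have output weights $1/\sqrt K$ and $-1/\sqrt K$ respectively, so they contribute $y$ to the output. The last chain unit has output weight $\epsilon$.

Let $\mathbf b$ be the indicator vector of the indices that do not occur in $S$, divided by $\sqrt N$. Layers 1 and 2 have one detector unit each:
\[
z_1=\phi(\langle\mathbf b,\mathbf e_i\rangle-\nu),\qquad z_2=\phi(z_1-c_1).
\]
Set $\langle\mathbf w,\h^2\rangle=\omega z_2$, which is zero on training inputs.

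The first and last matrices of $\W^0$ have spectral norm at most $2$, and the others at most $1+2/D$. So Lemma~\ref{lem:chain} applies, and every product of consecutive spectral norms of $\W^0$ is at most $4e^2<30$. We take $\W=\W^1$.

\subparagraph{Items 1 to 3.}
The matrices that contain a gain have spectral norm at most $2+1/D$, which gives item 1. Item 2 holds for $\W^0$, and hence for $\W^1$ by Lemma~\ref{lem:chain}. On training inputs, the detector units, guards and chain units have pre-activations $-\nu$, $\nu$ and $-\lambda\nu$. They form a fraction $(k+1)/H\le1/D$ of each layer. The signal units have pre-activation at least $1/(2\sqrt K)$. This gives item 3.

\subparagraph{Item 4.}
Let $\sigma_0=1/(8000D\sqrt H)$ and $\sigma\le\sigma_0$. On the event in the proof of Lemma~\ref{lem:chain}, it suffices to consider $\W^0$. We have $\|\h^j\|\le60$, and
\[
\|\tilde\h^d-\h^d\|\le\sum_{j\le d}30\cdot2\sigma\sqrt H\,\|\tilde\h^{j-1}\|.
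\]
By induction, $\|\tilde\h^d\|\le61$ and $\|\tilde\h^d-\h^d\|\le3660D\sqrt H\sigma\le\sigma/(2\sigma_0)$.

\subparagraph{Item 5.}
If the index $i$ does not occur in $S$, then $z_2=N^{-1/2}-2\nu\ge1/(2\sqrt N)$. By Equation~\ref{eq:amplify},
\[
\epsilon\,u_{D-1}\ge\frac{2^{D-4}\omega}{4D\sqrt N}>1,
\]
so the output is positive whatever the label. Such indices have probability at least $0.99$, and therefore $\err_\D(\W)\ge0.495$.

\subparagraph{The stochastic network.}
By items 2 and 4, $\N(\W,\sigma_0^2I)$ has expected training error at most $1/m$. Its KL divergence from the prior $\N(0,\sigma_0^2I)$ is $\|\W\|_F^2/(2\sigma_0^2)\le9DH/(2\sigma_0^2)=\polylog(m)$. Lemma~\ref{lem:pb} then bounds its test error by $\tilde\Oh(1/\sqrt m)$. \qed

\end{document}
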